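# Marginal Collaboration Towards Minimax-optimal Black-box Optimization under Arbitrary Local Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax cumulative regret of hierarchical black-box optimization for every local smoothness function $\phi(h)$, every distribution of suboptimality gaps, and every noise variance. The answer is given by one integral of the gap. A single algorithm attains it without knowing the gap distribution or the variance. The algorithm compares the statistical error of a node with the *decrement* of $\phi$, whereas the optimum-statistical collaboration of Li, Wang, Cheng and Song compares it with $\phi$ itself. For $\phi(h)\asymp h^{-p}$ and near-optimality dimension $d$, the optimal regret is that of an exponentially smooth problem of dimension $d+3/p$. In particular, the optimal exponent for $\phi(h)=2/h$ is $(d+4)/(d+5)$, which corrects the published exponent. On the function $1+1/\ln x$ our regret is $\widetilde O(n^{4/5})$, while VHCT suffers $\Omega(n/\log n)$ even without noise.

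## 1 Introduction

Hierarchical bandit algorithms maximize a noisy function by refining a partition of its domain. Their central decision is when to stop sampling a cell and split it. Li et al. (2023) turned the customary answer into a general framework, called optimum-statistical collaboration. It splits a cell of depth $h$ once the statistical error falls below the resolution $\phi(h)$. Their main theorem bounds the regret of this framework for general $\phi$, and they apply it to a variance-adaptive algorithm, VHCT. They ask whether one algorithm has a unified regret bound over all $\phi$, and whether their bound for $\phi(h)=2/h$ is minimax-optimal.

When $\phi$ decays exponentially, a constant factor of accuracy is worth a constant number of levels, and the customary rule works well. When $\phi$ decays slowly, the same factor is worth many levels, and therefore exponentially many cells. This leads to our question: **how accurately should a cell be evaluated before it is split, and what is the best possible regret for a given $\phi$?**

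Our contributions are the following.

- We introduce *marginal collaboration* (Algorithm 1). Its regret bound (Theorem 3.1) holds for every $\phi$ and needs no finite near-optimality dimension. Its variance-adaptive form (Theorem 4.2) answers the first question of Li et al.
- We prove a matching lower bound for every $\phi$, gap distribution and variance level (Theorem 4.3). The two bounds differ by a factor $O(\log^2 n)$ in general and $O(\log n)$ for convex $\phi$. All constants are universal.
- We settle polynomial smoothness up to a logarithmic factor (Theorem 4.5), which answers their second question in the negative. We also show that VHCT cannot attain the optimal rate (Proposition 4.1).

**Related Works.** The rate $\widetilde O(n^{(d+1)/(d+2)})$ is known for zooming (Kleinberg et al., 2008), HOO (Bubeck et al., 2011) and HCT (Azar et al., 2014). Grill et al. (2015) and Bartlett et al. (2019) treat simple regret under exponential smoothness with unknown parameters. For cumulative regret, unknown smoothness has a polynomial price (Locatelli and Carpentier, 2018; Hadiji, 2019). Like Li et al., we take $\phi$ as known.

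Volumes of near-optimal sets were used by Auer et al. (2007) and Wang et al. (2018). Integrals of the gap were used for noiseless Lipschitz optimization by Hansen et al. (1991) and Bachoc et al. (2021). The closest recent work is Potfer and Perchet (2026). They bound the regret of Lipschitz bandits on $[0,1]^k$ by a truncated integral of $(f^*-f)^{-(k+1)}$, give a lower bound for its outer part, and also treat one-sided Lipschitz functions. Our integrand reduces to theirs when $\phi(h)\asymp2^{-h/k}$ and the variance is constant. They additionally discount the set of exact maximizers, which we do not pursue. These Lipschitz results do not cover subexponential $\phi$.

Several of our ingredients are borrowed. Optimistic selection of a leaf follows Munos (2011) and HCT. The margin between a gap and $\phi(h)$ appears in the analysis of HOO. The confidence bound is due to Audibert et al. (2009). Paying for exploration by playing a safe point resembles conservative bandits (Wu et al., 2016). Hiding a bump in a reference function is the standard route to lower bounds (Kleinberg, 2004; Bachoc et al., 2021).

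## 2 Preliminaries

**Problem Formulation.** Each $x\in\mathcal X$ has a reward law on $[0,1]$, measurable in $x$, with mean $f(x)$ and variance $\sigma^2(x)$. In round $t$ the algorithm chooses $x_t$ and receives a fresh draw $r_t$ from the law at $x_t$. The maximum $f^*$ is attained. We write
$$\Delta=f^*-f,\qquad \Delta_\varepsilon=\max\{\Delta,\varepsilon\}.$$

**Regret Analysis Framework.** The cumulative regret is $R_n=nf^*-\sum_{t\le n}r_t$, so $\mathbb E R_n=\mathbb E\sum_{t\le n}\Delta(x_t)$.

**Hierarchical partitioning.** The $2^h$ cells $\mathcal P_{h,i}$ of depth $h$ partition $\mathcal X$, and each is the union of two cells of depth $h+1$. We assume a probability measure $\mu$ with $\mu(\mathcal P_{h,i})=2^{-h}$. For the standard partition of a box, this is normalized Lebesgue measure.

**General local smoothness.** Let $\phi:\{0,1,\dots\}\to(0,1]$ be nonincreasing with limit $0$. We assume that, for some maximizer $x^*$ and all $h\ge0$,
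$$\Delta(x)\le\phi(h)\quad\text{on the cell of depth }h\text{ containing }x^*.\tag{GLS}$$

**Near-optimal cells and volumes.** Let $\mathcal N_h(u)$ count the cells of depth $h$ on which $\inf\Delta\le u$. The *gap distribution* is $V_f(u)=\mu\{\Delta\le u\}$. It satisfies
$$V_f(\phi(h))\ge2^{-h},\qquad V_f(u)\le2^{-h}\mathcal N_h(u).\tag{1}$$
An assumption on the near-optimality dimension takes the form
$$\mathcal N_h(\alpha\phi(h))\le C\phi(h)^{-d}\quad\text{for all }h.\tag{2}$$
We use (2) only in comparisons and examples.

## 3 Marginal Collaboration

We first define the costs of resolution and of uncertainty, and then give the algorithm and its general bound.

**Definition 1 (Resolution Cost).** For $u>0$, let
$$\Gamma(u)=\min_{h:\ \phi(h)<u}\ \frac{2^h}{(1-\phi(h)/u)^2}.$$

The function $\Gamma$ is nonincreasing and at least $1$. To interpret it, consider a region with gap $u$. Excluding one of its cells of depth $h$ takes about $(u-\phi(h))^{-2}$ pulls, and there are $2^h$ cells per unit volume. The best depth therefore needs about $\Gamma(u)/u^2$ pulls per unit volume.

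The algorithm works in stages, and $\Gamma$ doubles from each stage to the next (Lemma A.1). For $j\ge1$, set
$$u_j=\min_{0\le h<j}\frac{\phi(h)}{1-2^{(h-j)/2}},\qquad h_j=\text{a minimizing }h.\tag{3}$$

A *node* of stage $j$ is a pair $N=(j,P)$, where $P$ is a cell of depth $h_j$. Its children are the nodes $(j+1,P')$ with $P'\subseteq P$. There may be one child or many. Each node has its own *probe* $x_N\sim\mu(\cdot\mid P)$, drawn once and independently of everything else. Let $T_N$ be its number of pulls and $\widehat\mu_N$ their average reward.

**Definition 2 (Uncertainty Quantifier with Cost $Q$).** Let $\mathtt{SE}_N$ be computed from the data, with $\mathtt{SE}_N=\infty$ when $T_N=0$. Let $Q:(0,\infty)\to[0,\infty)$ be nonincreasing. We say that $\mathtt{SE}$ has cost $Q$ at level $(n,\delta)$ if, on an event $\mathcal A$ of probability at least $1-\delta$, the following hold for all nodes throughout the first $n$ rounds:

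1. $|\widehat\mu_N-f(x_N)|\le\mathtt{SE}_N$.
2. If $0<\eta\le\beta\le1$, $\Delta(x_N)\le\beta$ and $2\mathtt{SE}_N\ge\eta$, then $T_N+1\le\beta Q(\beta)/\eta^2$.

> **Algorithm 1: Marginal Collaboration**
>
> **Input:** partition, smoothness function $\phi$, quantifier $\mathtt{SE}$.
>
> **Initialize:** the only leaf is $(1,\mathcal X)$. All counters $T_N,W_N$ are $0$.
>
> **Repeat:**
> 1. Select a leaf $N=(j,P)$ maximizing $U_N=\widehat\mu_N+\phi(h_j)+\mathtt{SE}_N$, where $U_N=\infty$ if $T_N=0$.
> 2. Set $\beta=\min\{\phi(0),\ \phi(h_j)+2\mathtt{SE}_N\}$.
> 3. (*Split.*) If $\beta\le u_j$, replace $N$ by its children and return to step 1.
> 4. (*Replay.*) While $(W_N+T_N+1)u_{j-1}<(T_N+1)\beta$, evaluate the probe of the parent of $N$, discard the reward, and increase $W_N$ by one.
> 5. (*Pull.*) Evaluate $x_N$ and update $T_N$, $\widehat\mu_N$ and $\mathtt{SE}_N$.

Since $u_1>\phi(0)$, the root is split immediately, so the parent in step 4 exists. An unpulled node is split only if $u_j\ge\phi(0)$. Hence only finitely many splits occur between two evaluations.

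Once $u_j<\phi(0)$, the splitting rule reads $2\mathtt{SE}_N\le u_j-\phi(h_j)$. For $h_j\ge1$, Lemma A.1 gives
$$2\big(\phi(h_j)-\phi(h_j+1)\big)\le u_j-\phi(h_j)\le4\big(\phi(h_j-1)-\phi(h_j)\big).\tag{4}$$
The statistical error is thus matched to the marginal gain from one more level.

Replay protects against an early split. A good probe with little noise can open many poor or noisy children. Replay keeps the average regret of exploring them at most $2u_{j-1}$.

**Theorem 3.1 (General Regret Bound).** *Assume (GLS), and let $\mathtt{SE}$ have cost $Q$ at level $(n,\delta)$. For every $\varepsilon>0$, Algorithm 1 satisfies*
$$\mathbb E R_n\le2n\varepsilon+12\int_{\mathcal X}Q(\Delta_\varepsilon)\,\Gamma(\Delta_\varepsilon)\,d\mu+\delta n\phi(0).$$

The proof is in Appendix A. Theorem 3.1 of Li et al. assumes (2), and its bound contains sums over the random explored tree. The bound above is deterministic and needs no such assumption.

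## 4 Implementation of Marginal Collaboration

### 4.1 The Resolution Descriptor

Call $\phi$ *polynomial* if, for some $\nu,p>0$ and $a\ge0$,
$$\phi(h)=\min\{1,\nu(h+a)^{-p}\}.\tag{5}$$

The motivating example of Li et al. is $g(x)=1+1/\ln x$ on $[0,1/e]$, which we extend continuously by $g(0)=1$. Under the standard partition it satisfies (GLS) with $\phi(h)=1/(1+h\ln2)$, and $\mathcal N_h(\phi(h))\le2$.

Their general theorem applies to VHCT with $\alpha=3$ in (2). The next result, proved in Appendix E, shows the limits of that hypothesis and of VHCT itself.

**Proposition 4.1.**

*(i) If some $f$ satisfies (GLS) and (2) with $\alpha>1$, then $\phi(h)=O(e^{-c\sqrt h})$ for some $c>0$. In particular, $\phi$ is not polynomial.*

*(ii) Let $f$ satisfy (GLS) for a polynomial $\phi$ with $p=1$, and let the rewards be noiseless. Suppose the representative points of VHCT satisfy $\Delta(x_{h,i})\ge c/(h+1)$, as the midpoints do for $g$. Then VHCT has $R_n=\Omega(n/\log n)$.*

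### 4.2 The Uncertainty Quantifier

Suppose $N$ is the $k$-th distinct node to be pulled. Let $T=T_N\ge1$, and let $\widehat{\mathbb V}_N$ be the empirical variance of its $T$ rewards. Define
$$\mathtt{SE}_N=\sqrt{\frac{2\widehat{\mathbb V}_NL_{k,T}}{T}}+\frac{3L_{k,T}}{T},\qquad L_{k,T}=\log\frac{11k^2T^2}{\delta}.\tag{6}$$
We call Algorithm 1 with this quantifier **VMC** (variance-adaptive marginal collaboration).

We measure the noise by a number $v\in[0,1/4]$, unknown to the algorithm, such that
$$\sigma^2(x)\le v+\Delta(x)\quad\text{for all }x.\tag{7}$$
The maximal variance is always a valid choice. A much smaller $v$ is valid if the noise is small near the optimum. For a distribution function $V$ on $[0,\infty)$, put
$$w(u)=\Big(1+\frac vu\Big)\Gamma(u),\qquad G_V(\varepsilon)=\int w(\max\{u,\varepsilon\})\,dV(u),\qquad G_f=G_{V_f}.$$

**Theorem 4.2 (Unified Regret Bound).** *Under (GLS) and (7), for every $n$, VMC satisfies*
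$$\mathbb E R_n\le\inf_{\varepsilon>0}\Big\{2n\varepsilon+780\log(11n^4/\delta)\,G_f(\varepsilon)\Big\}+\delta n\phi(0).$$

The proof is in Appendix B. From now on we take $\delta=1/n$, as Li et al. do for their bounds in expectation. If $n$ is unknown, restarting on doubling intervals costs at most another factor $O(\log n)$.

### 4.3 Minimax Optimality

Call a distribution function $V$ on $[0,\infty)$ *admissible* if $V(1/2)=1$ and $V(\phi(h))\ge2^{-h}$ for all $h$. By (1), this includes the gap distribution of every function that satisfies (GLS) and has gaps at most $1/2$.

Let $\mathcal F(\phi,V,v)$ be the class of instances satisfying (GLS), (7) and $V_f\le3V$. Set $\bar u=\min\{\phi(0),1/2\}$ and
$$\Lambda_n=\sup_{0<\varepsilon\le\bar u}\min\{n\varepsilon,\ G_V(\varepsilon)\}.$$

**Theorem 4.3 (Minimax Regret).** *There are universal constants $c_1,c_2>0$ such that, for every $\phi$, admissible $V$, $v\in[0,1/4]$ and $n\ge2$,*
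$$\frac{c_1\Lambda_n}{\log n}\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathcal F(\phi,V,v)}\mathbb E R_n\ \le\ \sup_{\mathcal F(\phi,V,v)}\mathbb E R_n^{\mathtt{VMC}}\ \le\ c_2\Lambda_n\log n.$$
*If $\phi(h)-\phi(h+1)$ is nonincreasing on $\{h:\phi(h)<1/2\}$, the lower bound improves to $c_1\Lambda_n$. For $v=1/4$, the lower bounds hold even with i.i.d. additive noise.*

The proof is in Appendix C. The infimum includes algorithms that know $V$ and $v$, whereas VMC knows neither.

### 4.4 Regret Bound Examples

We first express the bound through counts of cells. For $s>0$, write
$$\Psi_s(n,L)=(vL)^{\frac1{s+2}}\,n^{\frac{s+1}{s+2}}+L^{\frac1{s+1}}\,n^{\frac s{s+1}}.$$

**Corollary 4.4.** *Assume (GLS) and (7). For $\alpha\ge1$ and $0<\varepsilon\le\phi(0)$,*
$$G_f(\varepsilon)\le4\sum_h\mathcal N_h(\alpha\phi(h))\Big(1+\frac v{\max\{\varepsilon,\alpha\phi(h+1)\}}\Big)\Big(1-\frac{\phi(h+2)}{\alpha\phi(h+1)}\Big)^{-2},\tag{8}$$
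*where the sum is over $h$ with $\alpha\phi(h)\ge\varepsilon$ and $\phi(h+1)<\phi(h)$. In particular, if $\phi(h)=\nu\rho^h$ and (2) holds with $\alpha=1$ and $d>0$, then VMC has $\mathbb E R_n=O(\Psi_d(n,\log n))$.*

This recovers the leading term in Theorem 4.1 of Li et al., without the positive lower bound on variances used in their proof. Polynomial smoothness behaves differently.

**Theorem 4.5 (Polynomial Smoothness).** *Let $\phi$ be as in (5), let $d\ge0$, and let $C\ge C_0(\phi,d)$. Consider all instances satisfying (GLS), (2) and (7). For large $n$, with constants independent of $n$ and $v$:*

*(i) If $\alpha=1$, the minimax regret lies between $c\,\Psi_{d+3/p}(n,1)$ and $c'\,\Psi_{d+3/p}(n,\log n)$.*

*(ii) If $0<\alpha<1$, it is $\Theta(n/(\log n)^p)$.*

*(iii) If $\alpha>1$, the class is empty.*

*VMC attains both upper bounds, for every $C$.*

Both results are proved in Appendix D.

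Theorem 4.2 of Li et al. is stated for $\phi(h)=2/h$ and $\alpha=1$, with regret exponent $(2d+2)/(2d+3)$. Its proof uses $\alpha=3$. By part (i), the optimal exponent at fixed $v>0$ is
$$\frac{d+4}{d+5}.$$
This improves their exponent when $d>2$. When $d<2$, no algorithm achieves their exponent uniformly over the class.

For the example $g$ we have $p=1$ and $d=0$, so VMC satisfies
$$\mathbb E R_n=O\big((v\log n)^{1/5}n^{4/5}+(\log n)^{1/4}n^{3/4}\big).$$
By Proposition 4.1, VHCT incurs $\Omega(n/\log n)$ on the noiseless version of the same function.

## 5 Conclusions

The resolution cost $\Gamma$, integrated against the gap distribution, determines the minimax regret under general local smoothness up to logarithmic factors. The rate is attained by matching the statistical error to the decrement of $\phi$.

Two limitations remain. We have not determined the exact logarithmic factors. VMC also needs $\phi$, and Theorem 4.5 shows that even its leading constant matters under polynomial smoothness. The third question of Li et al., on smoothness-agnostic algorithms, is therefore not addressed here.

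## A Proof of the General Regret Bound in Theorem 3.1

**Lemma A.1.** *The sequence $u_j$ strictly decreases to $0$, the sequence $h_j$ is nondecreasing, and*
$$\Gamma(u_j)=2^{h_j}\big(1-\phi(h_j)/u_j\big)^{-2}=2^j.\tag{9}$$
*Moreover, (4) holds.*

**Proof.** Each term in (3) strictly decreases with $j$, and the range of the minimum grows. Also $u_j\le2\phi(j-2)$ for $j\ge2$. This proves the first claim.

For every $h\ge0$,
$$2^{-h/2}(u_j-\phi(h))\le2^{-j/2}u_j,\quad\text{with equality at }h=h_j.\tag{10}$$
For $h<j$ this restates (3). For $h\ge j$ it follows from $\phi(h)>0$. This gives (9).

Thus $h_j$ maximizes the left side of (10). Compare $h_j$ with $h_{j+1}$ at $u_j$, compare $h_{j+1}$ with $h_j$ at $u_{j+1}$, and add the two inequalities:
$$(2^{-h_j/2}-2^{-h_{j+1}/2})(u_j-u_{j+1})\ge0.$$
Hence $h_j\le h_{j+1}$. Comparing $h_j$ with $h_j\pm1$ gives (4), with the sharper constants $1+\sqrt2$ and $2+\sqrt2$. $\square$

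**Proof of Theorem 3.1.** Draw all probes in advance. Steps 1–3 take place on $\mathcal A$.

*Step 1: $\beta$ bounds the gap.* The cells of the leaves partition $\mathcal X$. By (GLS), the leaf containing $x^*$ has $U\ge f^*$. The selected leaf therefore satisfies
$$f^*\le U_N\le f(x_N)+\phi(h_j)+2\mathtt{SE}_N.$$
Since also $\Delta\le\phi(0)$, we have $\Delta(x_N)\le\beta$ at every selection. In particular, a node $N$ of stage $j\ge2$ is created only if its parent $N^-$ satisfies $\Delta(x_{N^-})\le u_{j-1}$.

Let $T_N,W_N$ now denote the counters after $n$ evaluations, so that $\sum_N(T_N+W_N)=n$. Charge each node of stage $j\ge2$ the amount
$$c_N=T_N\Delta(x_N)+W_Nu_{j-1}.$$
Then $\sum_t\Delta(x_t)\le\sum_Nc_N$.

*Step 2: stages with $u_{j-1}\le\varepsilon$.* The replay loop had ended before the last pull of $N$. With the value of $\beta$ at that pull,
$$T_N\Delta(x_N)\le T_N\beta\le(T_N+W_N)u_{j-1}.$$
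Thus $c_N\le2\varepsilon(T_N+W_N)$. This also holds if $T_N=0$.

*Step 3: stages with $u_{j-1}>\varepsilon$.* Suppose $N$ is selected after $T$ pulls and is not split. Then $\beta>u_j>\phi(h_j)$. Apply Definition 2 with $\eta=\beta-\phi(h_j)$, and then (9):
$$(T+1)\beta\le Q(\beta)\big(1-\phi(h_j)/\beta\big)^{-2}\le2^{j-h_j}Q(\beta).\tag{11}$$

If $\Delta(x_N)>\varepsilon$, we use (11) at the last pull, where $\beta\ge\Delta_\varepsilon(x_N)$. Otherwise each pull costs at most $\varepsilon$. In both cases,
$$T_N\Delta(x_N)\le\varepsilon T_N+2^{j-h_j}Q(\Delta_\varepsilon(x_N)).$$

If $W_N\ge1$, the loop condition before the last replay was $(W_N+T)u_{j-1}<(T+1)\beta$. This forces $\beta>u_{j-1}$, so (11) gives
$$W_Nu_{j-1}\le2^{j-h_j}Q(u_{j-1}).$$

Finally, $Q(\Delta_\varepsilon(x_N))\le Q(u_{j-1})$ whenever $\Delta(x_N)>u_{j-1}$. Hence every node of stage $j$, created or not, satisfies $c_N\le\varepsilon T_N+\Xi_N$, where
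$$\Xi_N=2^{j-h_j}\Big[2Q(u_{j-1})\,\mathbb I\{\Delta(x_{N^-})\le u_{j-1}\}+Q(\Delta_\varepsilon(x_N))\,\mathbb I\{\Delta(x_N)\le u_{j-1}\}\Big].$$

*Step 4: averaging over the probes.* The variables $\Xi_N$ are nonnegative and depend only on the probes. The cells of each stage partition $\mathcal X$, and those of stage $j$ have mass $2^{-h_j}$. For $u_{j-1}>\varepsilon$ we obtain
$$
\begin{aligned}
\mathbb E\sum_{N\text{ of stage }j}\Xi_N
&=2^j\Big[2Q(u_{j-1})V_f(u_{j-1})+\int_{\Delta\le u_{j-1}}Q(\Delta_\varepsilon)\,d\mu\Big]\\
&\le3\cdot2^j\int_{\Delta_\varepsilon\le u_{j-1}}Q(\Delta_\varepsilon)\,d\mu.
\end{aligned}
$$

Given $u>0$, let $J\ge2$ be the largest index with $u_{J-1}\ge u$, if there is one. By (9),
$$\sum_{j\ge2:\ u_{j-1}\ge u}2^j\le2^{J+1}=4\Gamma(u_{J-1})\le4\Gamma(u).$$
Summing over stages gives $\mathbb E\sum_N\Xi_N\le12\int Q(\Delta_\varepsilon)\Gamma(\Delta_\varepsilon)\,d\mu$.

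On $\mathcal A$, the sum of the gaps is at most $2n\varepsilon+\sum_N\Xi_N$. On the complement it is at most $n\phi(0)$. $\square$

## B Proof of Theorem 4.2

We use Theorem 1 of Audibert et al. (2009). For $T$ i.i.d. variables in $[0,1]$ with mean $m$, empirical mean $\widehat\mu$ and empirical variance $\widehat{\mathbb V}$, and for $y>0$, it states that with probability at least $1-3e^{-y}$,
$$|\widehat\mu-m|\le\sqrt{2\widehat{\mathbb V}y/T}+3y/T.$$

We also need an upper bound on $\widehat{\mathbb V}$. The variables $Y_s=(r_s-m)^2$ lie in $[0,1]$ and have mean $\sigma^2$, so $\mathbb Ee^{Y_s}\le e^{2\sigma^2}$. By Markov's inequality, with probability at least $1-e^{-y}$,
$$\widehat{\mathbb V}\le\frac1T\sum_sY_s\le2\sigma^2+\frac yT.$$

Conditionally on the history before its first pull, the rewards of the $k$-th pulled node can be generated as an i.i.d. sequence. Apply both inequalities with $y=L_{k,T}$, for all $k$ and $T$. The total failure probability is at most $4(\pi^2/6)^2\delta/11<\delta$. Let $\mathcal A$ be the event that none fails. Condition 1 of Definition 2 holds on $\mathcal A$.

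Put $L=\log(11n^4/\delta)$. On $\mathcal A$, during the first $n$ rounds, a node with $T\ge1$ pulls satisfies
$$\mathtt{SE}_N\le2\sigma(x_N)\sqrt{L/T}+5L/T.$$
Under the hypotheses of condition 2, this and (7) imply
$$T\le\max\Big\{\frac{64\sigma^2(x_N)L}{\eta^2},\frac{20L}\eta\Big\}\le\frac{64L(v+\beta)}{\eta^2}.$$
Since $1\le\beta/\eta^2$, we get $T+1\le65L(v+\beta)/\eta^2$, which also holds for $T=0$. Thus (6) has cost $Q(\beta)=65L(1+v/\beta)$, and Theorem 3.1 finishes the proof. $\square$

## C Proof of Theorem 4.3

We use the following consequence of the layer-cake formula. If distribution functions satisfy $F_1\le KF_2$, and $q\ge0$ is nonincreasing, then
$$\int q\,dF_1\le K\int q\,dF_2.\tag{12}$$

### C.1 The Upper Bound

By (12), $G_f\le3G_V$ on the class. Since $G_V\ge1$, we have $\Lambda_n\ge\bar u\ge\phi(0)/2$.

Take $\varepsilon=2\Lambda_n/n$. If $\varepsilon>\bar u$, then $\mathbb ER_n\le n\phi(0)\le4\Lambda_n$. Otherwise, the definition of $\Lambda_n$ forces $G_V(\varepsilon)\le\Lambda_n$, and Theorem 4.2 gives the claim.

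### C.2 The Hard Instances

Fix $\varepsilon\in(0,\bar u]$. Define
$$\widetilde\Gamma(u)=\Big(\sum_{h\ge0}2^{-h}\big(1-\phi(h)/u\big)_+^2\Big)^{-1}.$$
This function is nonincreasing. Define $\widetilde w$ and $\widetilde G_V$ by replacing $\Gamma$ with $\widetilde\Gamma$ in $w$ and $G_V$.

Let $\ell(x,y)\in\{0,1,\dots,\infty\}$ be the supremum of the depths at which $x$ and $y$ share a cell, and put $\phi(\infty)=0$. Set
$$H=\max\{h:\phi(h)\ge\varepsilon\},\qquad\gamma_s=\min\{u\ge0:V(u)\ge2^{-s}\}.$$
The sequence $\gamma_s$ is nonincreasing, and admissibility gives $\gamma_s\le\min\{\phi(s),1/2\}$.

Fix a point $x^\circ$ and partition $\mathcal X$ into *blocks*
$$S_s=\{x:\ell(x,x^\circ)=s\}\quad(0\le s\le H),\qquad S_{H+1}=\{x:\ell(x,x^\circ)>H\}.$$
Let $D=\max\{\gamma_s,\varepsilon\}$ on $S_s$ for $s<H$, and $D=\varepsilon$ on $S_H\cup S_{H+1}$. For $z\in\mathcal X$, let
$$\Delta^z(x)=\min\{D(x),\ \phi(\ell(x,z))\}.$$

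Instance $z$ has Bernoulli rewards with mean $1-v-\Delta^z$. The reference instance has Bernoulli rewards with mean $1-v-D$. Denote the corresponding laws by $\mathbb P_z$ and $\mathbb P_0$.

**Lemma C.1.** *Every instance $z$ belongs to $\mathcal F(\phi,V,v)$, and for $u>0$ it satisfies*
$$\mathcal N_h(u)\le3\max\{1,2^hV(u)\}.\tag{13}$$

**Proof.** The gap function is $\Delta^z$. Conditions (GLS) and (7) hold by construction.

For $u>0$, the set $\{\phi(\ell(\cdot,z))\le u\}$ is a cell. Its mass is at most $V(u)$, by admissibility.

The set $\{D\le u\}$ is empty for $u<\varepsilon$. For $u\ge\varepsilon$ it is the cell of $x^\circ$ of depth $\min\{H,s(u)\}$, where $s(u)=\min\{s:2^{-s}\le V(u)\}$. Since $2^{-H}\le2V(\phi(H+1))\le2V(u)$,
$$V(u)/2\le\mu\{D\le u\}\le2V(u)\qquad(u\ge\varepsilon).\tag{14}$$

The set $\{\Delta^z\le u\}$ is the union of these two sets, so its mass is at most $3V(u)$. The case $u=0$ follows by right-continuity.

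The function $\Delta^z$ takes finitely many values above $u$, so $\mathcal N_h(u)$ counts the cells that meet this union. A cell of mass $m$ meets $\max\{1,2^hm\}$ cells of depth $h$. This gives (13). $\square$

Let $\mathsf H_z^2(x)$ be the squared Hellinger distance $1-\int\sqrt{dP\,dP'}$ between the reward laws at $x$ in the reference instance and in instance $z$. It is at most half the $\chi^2$ divergence. Since $v+D\le3/4$,
$$\mathsf H_z^2\le\frac{(D-\Delta^z)^2}{2(v+D)(1-v-D)}\le15\,\frac{(D-\Delta^z)^2}{v+D}.\tag{15}$$

For $v=1/4$ we may instead use the rewards $3/4-\Delta^z+\xi$ and $3/4-D+\xi$, where $\xi$ has density $4\cos^2(2\pi y)$ on $[-1/4,1/4]$. The derivative of the square root of this density has squared $L^2$ norm $4\pi^2$. Hence $\mathsf H_z^2\le2\pi^2(D-\Delta^z)^2$, and the final bound in (15) still holds. The rest of the proof uses only that bound.

Define a prior on $z$ by
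$$\Pi(dz)=\frac{\widetilde w(D(z))}{M}\,\mu(dz),\qquad M=\int\widetilde w(D)\,d\mu.$$
By (12) and (14), $M\ge\widetilde G_V(\varepsilon)/2$.

**Lemma C.2.** *For every $x$,*
$$\int\Delta^z(x)\,\Pi(dz)\ge\frac{D(x)}2,\qquad\int\mathsf H_z^2(x)\,\Pi(dz)\le\frac{15D(x)}{2M}.$$

**Proof.** Suppose $x\in S_s$ and $z\in S_{s'}$ with $s\ne s'$. Then $\ell(x,z)=\min\{s,s'\}\le H$, and
$$D(x)\le\phi(\min\{s,H\})\le\phi(\ell(x,z)).$$
Thus $\Delta^z(x)=D(x)$ unless $z$ lies in the block of $x$.

Each block has prior mass at most $1/2$. Indeed, for $s\le H$, the later blocks together have the same $\mu$-mass as $S_s$, and $D$ is no larger on them. The block $S_{H+1}$ has the same prior mass as $S_H$. This proves the first inequality.

On the block of $x$, the prior density equals $\widetilde w(u)/M$, where $u=D(x)$. Also $\mu\{z:\ell(x,z)=h\}=2^{-h-1}$. By (15),
$$\int\mathsf H_z^2(x)\,\Pi(dz)\le\frac{15\,\widetilde w(u)}{(v+u)M}\sum_{h\ge0}2^{-h-1}(u-\phi(h))_+^2=\frac{15u}{2M}.\qquad\square$$

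### C.3 Main Proof

We show that every algorithm satisfies
$$\int\mathbb E_zR_n\,\Pi(dz)\ge10^{-6}\min\{n\varepsilon,\widetilde G_V(\varepsilon)\}.\tag{16}$$
By conditioning on its random seed, we may assume that the algorithm is deterministic.

Let $B=\min\{n\varepsilon,M/15000\}$. Let $\tau$ be the first round at which $\sum_{t\le\tau}D(x_t)\ge B$. Since $D\ge\varepsilon$, we have $\tau\le n$. Put $a_0=1/200$ and
$$S=\sum_{t\le\tau}D(x_t),\qquad Y_z=\sum_{t\le\tau}\Delta^z(x_t),\qquad Z_z=\sum_{t<\tau}\mathsf H_z^2(x_t).$$

Fix a transcript. We have $0\le Y_z\le S$, and Lemma C.2 gives $\int Y_z\,d\Pi\ge S/2$. Hence $\Pi(Y_z\ge S/4)\ge1/3$.

Since $\sum_{t<\tau}D(x_t)<B$, the same lemma and Markov's inequality give $\Pi(Z_z>a_0)\le1500B/M\le1/10$. The events $E_z=\{Y_z\ge B/4,\ Z_z\le a_0\}$ therefore satisfy
$$\int\mathbb P_0(E_z)\,\Pi(dz)\ge\frac7{30}.$$

Now fix $z$. Stop the experiment after $x_t$ is chosen, but before $r_t$ is observed, as soon as $t=\tau$ or $\sum_{s\le t}\mathsf H_z^2(x_s)>a_0$. The stopped transcript determines $E_z$. Along every path, the squared Hellinger distances of the observed rewards sum to at most $a_0$.

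In any adaptive experiment with such a pathwise budget $a\le1$, the Hellinger affinity of the two transcript laws is at least $1-a$. This follows by induction on the maximal number of rounds. If the first observation has squared distance $e\le a$, then every continuation has affinity at least $1-a+e$. The total affinity is then at least $(1-e)(1-a+e)\ge1-a$.

Consequently the two stopped laws are within total variation distance $\sqrt{2a_0}=1/10$. Hence $\int\mathbb P_z(E_z)\,d\Pi\ge4/30>1/8$, and the average regret is at least $B/32$. This proves (16).

### C.4 Comparing $\widetilde\Gamma$ with $\Gamma$

For $u>0$, write
$$h(u)=\min\{h:\phi(h)<u\},\qquad A(u)=2^{-h(u)}\Gamma(u)\ge1,\qquad a_h=2^{-h}\big(1-\phi(h)/u\big)_+^2.$$
Then $\max_ha_h=1/\Gamma(u)$, $a_h\le2^{-h}$, and $a_h=0$ for $h<h(u)$. Therefore
$$\frac{\Gamma(u)}{\widetilde\Gamma(u)}\le\sum_{k\ge0}\min\{1,A(u)2^{-k}\}\le3+\log_2A(u).$$

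If $A(u)\le n$ for all $u\ge\varepsilon$, then $\widetilde G_V(\varepsilon)\ge G_V(\varepsilon)/(3+\log_2n)$. Otherwise, choose $u\ge\varepsilon$ with $A(u)>n$. Admissibility gives $V(u)\ge2^{-h(u)}$, so
$$\widetilde G_V(\varepsilon)\ge V(u)\widetilde\Gamma(u)\ge\frac{A(u)}{3+\log_2A(u)}\ge\frac n{3+\log_2n}.$$
In both cases,
$$\min\{n\varepsilon,\widetilde G_V(\varepsilon)\}\ge\frac{\min\{n\varepsilon,G_V(\varepsilon)\}}{3+\log_2n}.$$

Under the convexity assumption, for $u\le1/2$ and $k\ge1$,
$$u-\phi(h(u)+k)\le k\big(u-\phi(h(u)+1)\big).$$
Hence $a_{h(u)+k}\le k^22^{1-k}a_{h(u)+1}$. Since $\sum_{k\ge1}k^22^{1-k}=12$, we get $\Gamma(u)\le13\widetilde\Gamma(u)$, and so $G_V(\varepsilon)\le13\widetilde G_V(\varepsilon)$.

Taking the supremum over $\varepsilon$ in (16) proves both lower bounds. $\square$

## D Proofs of Corollary 4.4 and Theorem 4.5

### D.1 Upper Bounds

Partition $\mathcal X$ into the layers $\{\alpha\phi(h+1)<\Delta_\varepsilon\le\alpha\phi(h)\}$. Only the indices summed in (8) give nonempty layers. By (1), layer $h$ has mass at most $2^{-h}\mathcal N_h(\alpha\phi(h))$. On that layer, bound $\Gamma$ using depth $h+2$ in Definition 1. This proves (8).

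Suppose that $G_f(\varepsilon)=O((1+v/\varepsilon)\varepsilon^{-s})$ for $\varepsilon\le\phi(0)$. The choice
$$\varepsilon=\max\{(vL/n)^{1/(s+2)},\ (L/n)^{1/(s+1)}\}\tag{17}$$
satisfies
$$n\varepsilon\le L(1+v/\varepsilon)\varepsilon^{-s}\le2n\varepsilon,\qquad\Psi_s(n,L)/2\le n\varepsilon\le\Psi_s(n,L).\tag{18}$$
With $L=\log n$, Theorem 4.2 gives $\mathbb ER_n=O(\Psi_s(n,\log n))$. If this $\varepsilon$ exceeds $\phi(0)$, the trivial bound $n\phi(0)$ suffices.

For exponential $\phi$ and $\alpha=1$, the last factor in (8) is constant and the sum is geometric. Thus $s=d$ is valid, which proves Corollary 4.4.

For polynomial $\phi$ and $\alpha=1$, the last factor is $O((h+1)^2)$ and $\mathcal N_h(\phi(h))=O((h+1)^{pd})$. The sum ends at $h=O(\varepsilon^{-1/p})$. Thus $s=d+3/p$ is valid, which proves the upper bound in Theorem 4.5(i).

For part (ii), take $\varepsilon=2\nu(\tfrac12\log_2n)^{-p}$. The depth $\lceil\tfrac12\log_2n\rceil$ shows that $\Gamma(\varepsilon)\le8\sqrt n$. Hence $G_f(\varepsilon)\le8(1+v/\varepsilon)\sqrt n$, and the regret is $O(n/(\log n)^p)$.

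Part (iii) is Proposition 4.1(i).

### D.2 Lower Bounds

Let $0<\alpha\le1$ and $h_*=\min\{h:\phi(h)\le1/2\}$. Define
$$V_h=\min\{1,2^{h_*-h}(h+1)^{pd}\},\qquad k(u)=\min\{h:\alpha\phi(h)\le u\}.$$
The sequence $V_h$ is nonincreasing, because the second entry of the minimum is log-concave in $h$ and starts at or above $1$.

Set $V(u)=V_{k(u)}$ for $u>0$, and $V(0)=0$. Then $V$ is admissible and $V(\alpha\phi(h))=V_h$. By (13), its hard instances satisfy
$$\mathcal N_h(\alpha\phi(h))\le3\cdot2^{h_*}(h+1)^{pd}\le C_0\phi(h)^{-d}$$
for a suitable $C_0(\phi,d)$. So they belong to the class of Theorem 4.5. Polynomial $\phi$ meets the convexity assumption, and Appendix C gives the lower bound $c_1\Lambda_n$. It remains to bound $\Lambda_n$.

*Case $\alpha=1$.* For large $h$, the distribution $V$ has an atom at $\phi(h)$ of mass $V_h-V_{h+1}\ge V_h/4$. Moreover, $1-\phi(h+k)/\phi(h)\le pk/h$, so
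$$\Gamma(\phi(h))\ge\frac{2^hh^2}{p^2}\min_{k\ge1}\frac{2^k}{k^2}=\frac{8}{9p^2}\,2^hh^2.$$

Let $\varepsilon$ be small and $H=\max\{h:\phi(h)\ge\varepsilon\}\asymp\varepsilon^{-1/p}$. For $H/2\le h\le H$ we have $\varepsilon\le\phi(h)=O(\varepsilon)$. Summing over these atoms gives
$$G_V(\varepsilon)\ge c(1+v/\varepsilon)H^{pd+3}\ge c'(1+v/\varepsilon)\varepsilon^{-d-3/p}.$$
Now (17) and (18), with $L=1$ and $s=d+3/p$, give $\Lambda_n=\Omega(\Psi_{d+3/p}(n,1))$.

*Case $\alpha<1$.* For small $\varepsilon$, we have $G_V(\varepsilon)\ge V(\varepsilon)\Gamma(\varepsilon)\ge2^{h(\varepsilon)-k(\varepsilon)}$, and
$$h(\varepsilon)-k(\varepsilon)\ge(1-\alpha^{1/p})(\nu/\varepsilon)^{1/p}-a-1.$$
For $\varepsilon=c(\log n)^{-p}$ with $c$ small enough, this gives $G_V(\varepsilon)\ge n$. Hence $\Lambda_n\ge cn/(\log n)^p$. $\square$

## E Proof of Proposition 4.1

**(i)** Suppose $h\le h'$, and both $\phi(h)$ and $\phi(h')$ lie in $(\alpha^{-k-1},\alpha^{-k}]$. Every point in the optimal cell of depth $h$ has gap at most $\phi(h)\le\alpha\phi(h')$. Hence
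$$2^{h'-h}\le\mathcal N_{h'}(\alpha\phi(h'))\le C\alpha^{(k+1)d}.$$
So $\phi$ stays in this interval for $O(k+1)$ depths. Summing over intervals, only $O(k^2)$ depths have $\phi(h)>\alpha^{-k}$. This is the claim.

**(ii)** We recall VHCT (Li et al., 2023, Algorithms 3–5). A node of depth $h$ has $U=\widehat\mu+\phi(h)+\mathtt{SE}$. Its $B$-value is $U$ at a leaf, and otherwise the minimum of $U$ and the larger $B$-value of its children. The algorithm descends along the larger $B$-values. It passes through a node only if $\mathtt{SE}\le\phi(h)$, and it pulls a node only if $\mathtt{SE}>\phi(h)$.

Without noise, and with their constants $c=3$ and $b=1$, we have $\mathtt{SE}=A_t/T$ for a nondecreasing sequence $A_t\ge1$. The first pull of a node leaves $\mathtt{SE}\ge1$, and a later pull at most halves it. Every node therefore always satisfies
$$U\ge f(x_{h,i})+\tfrac32\phi(h).$$

Let $m=\lfloor\log_2n\rfloor+1$. The optimal cell of depth $4m$ has $2^m>n$ descendants of depth $5m$, so one of them is never pulled. At any time, the path towards that descendant ends at a leaf of depth at most $5m$. By (GLS), every node on this path has
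$$U\ge f^*+\kappa,\qquad\kappa=\tfrac32\phi(5m)-\phi(4m)\sim\frac\nu{20m}.$$

The larger $B$-value at depth $1$ is thus at least $f^*+\kappa$. The $B$-values are nondecreasing along the selected path, so every node on that path also has $U\ge f^*+\kappa$.

On the other hand, a node that is passed through has $U\le f^*+2\phi(h)$. For large $n$ this forces $h=O(m)$. Every pull therefore occurs at depth $O(\log n)$, and by assumption it has gap $\Omega(1/\log n)$. $\square$
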